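\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}

\title{A Short Proof of Global Convergence for a Modified Dai--Liao Spectral Conjugate Gradient Method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the global convergence theorem of Sahu, Sharma, Gautam and Reich for their modified Dai--Liao spectral conjugate gradient method. If the gradients stayed away from zero, each of them would be a bounded combination of two unit vectors to which the line search makes it almost orthogonal. This is impossible. The proof needs neither a sufficient descent estimate nor the summability lemma that usually replaces it, and it covers all admissible parameters.
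\end{abstract}

\noindent\textit{Keywords:} Dai--Liao method, spectral conjugate gradient method, strong Wolfe conditions, global convergence.

\section{Introduction}

We work in $\mathbb{R}^m$ with the Euclidean inner product $\la\cdot,\cdot\ra$ and norm $\|\cdot\|$, and consider the problem of minimizing a continuous function $f:\mathbb{R}^m\to\mathbb{R}$. Starting from $x_0$, a line search method computes
\begin{equation}\label{iter}
x_{n+1}=x_n+\alpha_nd_n\quad\text{for all } n\in\mathbb{N}_0=\{0,1,2,\dots\},
\end{equation}
with stepsizes $\alpha_n>0$ and directions $d_n\neq0$. We write
\[
g_n=\nabla f(x_n),\qquad s_n=x_{n+1}-x_n,\qquad y_n=g_{n+1}-g_n.
\]
The directions have the \emph{sufficient descent} property if $\la g_n,d_n\ra\le-\kappa\|g_n\|^2$ for some $\kappa>0$ and all $n$.

Conjugate gradient (CG) methods, which go back to Hestenes and Stiefel \cite{HS} and Fletcher and Reeves \cite{FR}, take $d_{n+1}=-g_{n+1}+\beta_nd_n$. Dai and Liao \cite{DL} introduced the choice
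\[
\beta_n^{DL}=\frac{\la g_{n+1},y_n-ts_n\ra}{\la d_n,y_n\ra}.
\]
Babaie-Kafaki and Ghanbari \cite{BG} found a family of values of $t$, indexed by two parameters $p$ and $q$, which yields descent directions. It includes the methods of Hager and Zhang \cite{HZ} and Dai and Kou \cite{DK}. In the spectral CG methods of Birgin and Mart\'inez \cite{BM}, the term $-g_{n+1}$ is also multiplied by a factor $\theta_{n+1}>0$.

To treat nonconvex functions, Zhou and Zhang \cite{ZZ}, following Li and Fukushima \cite{LF}, replaced $y_n$ by
\begin{equation}\label{z}
z_n=y_n+\mu_ns_n,\qquad \mu_n=\nu\|g_n\|^r+\max\left\{-\frac{\la s_n,y_n\ra}{\|s_n\|^2},0\right\},
\end{equation}
where $\nu,r>0$. Faramarzi and Amini \cite{FA} used $z_n$ in a spectral method of Dai--Kou type. Sahu, Sharma, Gautam and Reich \cite{SSGR} extended that method to the family of \cite{BG} and called the result MDDLSCG. Its stepsizes obey the strong Wolfe conditions
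\begin{equation}\label{wolfe}
f(x_{n+1})\le f(x_n)+\delta\alpha_n\la g_n,d_n\ra,\qquad
|\la g_{n+1},d_n\ra|\le-\sigma\la g_n,d_n\ra,
\end{equation}
where $0<\delta<\sigma<1$. Their main result \cite[Theorem 9]{SSGR} states that $\liminf_{n\to\infty}\|g_n\|=0$ under the following assumptions:
\begin{enumerate}
\item[(A1)] $C_0=\{x\in\mathbb{R}^m: f(x)\le f(x_0)\}$ is a bounded set.
\item[(A2)] On a neighbourhood of $C_0$, the gradient $\nabla f$ exists and is $L$-Lipschitz.
\end{enumerate}
Under these assumptions $C_0$ is compact, so $f$ and $\nabla f$ are bounded on it.

The proofs known to us, for this theorem and its close relatives, have three parts. The first is Zoutendijk's estimate for the line search \cite{Zo}. The second is a bound on $\|d_n\|$, valid when the gradients stay away from zero. The third links the other two by showing that
\begin{equation}\label{series}
\sum_{n=0}^\infty\frac{\|g_n\|^4}{\|d_n\|^2}<\infty.
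\end{equation}
The shorter way to obtain \eqref{series} is to prove sufficient descent; see \cite{NY,SNY} and, for a recent instance, \cite[Section 3]{BKM}. For MDDLSCG this means estimating a quadratic form that depends on $p$, $q$ and $\theta_{n+1}$. The other way is the theorem of Dai, Han, Liu, Sun, Yin and Yuan \cite{DHL}, who first showed that sufficient descent can be avoided under \eqref{wolfe}. The analysis in \cite{SSGR} contains both a descent estimate (Proposition 5 there) and a spectral version of that theorem (Lemmas 3 and 8 there).

The purpose of this note is to remove the third part altogether. We keep the first two, which are known, and prove them in a few lines each. We then take the inner product of the recurrence for $d_{n+1}$ with $g_{n+1}$. The resulting identity also appears in \cite{DHL} and \cite[Lemma 3]{SSGR}, where it is squared, combined with an estimate of $\|d_{n+1}\|/\|d_n\|$, and summed to give \eqref{series}. Our observation is that, if the directions are bounded first, one can simply let $n\to\infty$ in the identity itself.

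\section{Preliminaries}

The only auxiliary fact we need is that the slopes of $f$ at both ends of a step tend to zero. It is due to Wolfe \cite{Wo} and Zoutendijk \cite{Zo}. For an iteration of the form \eqref{iter}, put
\[
e_n=\frac{d_n}{\|d_n\|}=\frac{s_n}{\|s_n\|}.
\]

\begin{lemma}\label{slopes}
Assume (A1) and (A2), and let $\{x_n\}$ satisfy \eqref{iter} and \eqref{wolfe}. Then $x_n\in C_0$ and $\la y_n,e_n\ra\ge0$ for all $n\in\mathbb{N}_0$, and
\[
\la g_n,e_n\ra\to0,\qquad \la g_{n+1},e_n\ra\to0.
\]
\end{lemma}

\begin{proof}
With $c_n=-\la g_n,e_n\ra$, conditions \eqref{wolfe} read
\[
\delta c_n\|s_n\|\le f(x_n)-f(x_{n+1}),\qquad |\la g_{n+1},e_n\ra|\le\sigma c_n.
\]
The second gives $c_n\ge0$. By the first, $\{f(x_n)\}$ is then nonincreasing, so $x_n\in C_0$ and $\{f(x_n)\}$ converges. The second condition and (A2) also give
\[
0\le(1-\sigma)c_n\le\la y_n,e_n\ra\le L\|s_n\|.
\]
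Hence $\delta(1-\sigma)c_n^2\le L\,(f(x_n)-f(x_{n+1}))\to0$, and both limits follow.
\end{proof}

\section{The MDDLSCG method and its convergence analysis}

We first recall the method of \cite{SSGR}. Its conjugate parameter is
\begin{equation}\label{beta}
\beta_n=\frac{\la g_{n+1},z_n-t_ns_n\ra}{\la d_n,z_n\ra},\qquad
t_n=p\frac{\|z_n\|^2}{\la s_n,z_n\ra}-q\frac{\la s_n,z_n\ra}{\|s_n\|^2},
\end{equation}
with $z_n$ as in \eqref{z}. Its spectral parameter is
\begin{equation}\label{theta}
\theta_{n+1}=\begin{cases}
\hat\theta_{n+1}, & \text{if $\hat\theta_{n+1}$ is defined and lies in } \left[\frac1{4p}+|q|+\eta,\ \tau\right],\\
1, & \text{otherwise},
\end{cases}
\end{equation}
where $\hat\theta_{n+1}$ is either of the numbers
\[
1-(t_n-1)\frac{\la s_n,g_{n+1}\ra}{\la z_n,g_{n+1}\ra},\qquad
1-t_n\frac{\la s_n,g_{n+1}\ra}{\la z_n,g_{n+1}\ra}.
\]

\medskip
\noindent\textbf{Algorithm 1} (MDDLSCG \cite{SSGR}).
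\begin{description}
\item[Input:] $x_0\in\mathbb{R}^m$, $p>\frac14>q$, $0<\delta<\sigma<1$ and $\eta,\tau,\nu,r>0$.
\item[Step 0:] Put $n=0$ and $d_0=-g_0$.
\item[Step 1:] Stop if $g_n=0$.
\item[Step 2:] Choose $\alpha_n>0$ so that $x_{n+1}=x_n+\alpha_nd_n$ satisfies \eqref{wolfe}.
\item[Step 3:] Put $d_{n+1}=-\theta_{n+1}g_{n+1}+\beta_nd_n$, using \eqref{beta} and \eqref{theta}.
\item[Step 4:] Increase $n$ by one and go to Step 1.
\end{description}

In \cite{SSGR}, Step 1 tests whether $\|g_n\|_\infty<\varepsilon$. An infinite run with that test is also an infinite run of Algorithm 1, so the following theorem applies to both versions.

\begin{theorem}\label{main}
Assume (A1) and (A2), and let $\{x_n\}$ be an infinite sequence generated by Algorithm 1. Then $\liminf_{n\to\infty}\|\nabla f(x_n)\|=0$.
\end{theorem}

\begin{proof}
Otherwise there is $\xi>0$ with $\|g_n\|\ge\xi$ for all $n$, and so $\mu_n\ge\nu\xi^r$. Put $w_n=z_n/\la z_n,e_n\ra$. Since $\|y_n\|\le L\|s_n\|$ and $\la y_n,e_n\ra\ge0$, we have
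\[
\|w_n\|=\frac{\|y_n+\mu_ns_n\|}{\la y_n,e_n\ra+\mu_n\|s_n\|}\le\frac{L+\mu_n}{\mu_n}\le1+\frac{L}{\nu\xi^r}.
\]
Substituting $d_n=\|d_n\|e_n$ and $s_n=\|s_n\|e_n$ in \eqref{beta}, we can write Step 3 as
\begin{equation}\label{rec}
d_{n+1}=-\theta_{n+1}g_{n+1}+b_ne_n,\qquad
b_n=\la g_{n+1},w_n\ra-(p\|w_n\|^2-q)\la g_{n+1},e_n\ra.
\end{equation}
The gradients are bounded because $x_n\in C_0$, and $\min\{1,\eta\}\le\theta_{n+1}\le\max\{1,\tau\}$ by \eqref{theta}. Thus $\{b_n\}$ and $\{d_n\}$ are bounded. Taking the inner product of \eqref{rec} with $g_{n+1}$ and using Lemma \ref{slopes}, we obtain
\[
\theta_{n+1}\|g_{n+1}\|^2=b_n\la g_{n+1},e_n\ra-\|d_{n+1}\|\,\la g_{n+1},e_{n+1}\ra\longrightarrow0.
\]
But the left-hand side is at least $\min\{1,\eta\}\,\xi^2$, a contradiction.
\end{proof}

\begin{remark}
The proof does not use the restrictions on $p$ and $q$, the sign of $\beta_n$, or the formula for $\hat\theta_{n+1}$. It applies to every infinite run with arbitrary real $p$ and $q$ and with spectral parameters in a compact subinterval of $(0,\infty)$.
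\end{remark}

Theorem \ref{main}, like \cite[Theorem 9]{SSGR}, concerns a sequence that the algorithm has generated. Whether the steps can always be carried out is a separate question, and it is there that the restrictions on $p$ and $q$ matter. The descent constant in \cite[Proposition 5]{SSGR} is $\theta_{n+1}-\frac1{4p}-|q|$. It need not be positive when \eqref{theta} returns the value $1$; take $(p,q)=(1,-1)$, for example. We therefore add a complement, which plays no role in the proof above. It applies the completion of squares of Hager and Zhang \cite{HZ} orthogonally to $d_n$. For $\theta_{n+1}=1$ and $y_n$ in place of $z_n$, descent was proved in \cite{BG} by computing eigenvalues. The existence of the stepsize is standard.

\begin{proposition}
Assume (A1) and (A2). For every admissible input, the steps of Algorithm 1 can be carried out as long as $g_n\ne0$, and the directions have the sufficient descent property.
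\end{proposition}

\begin{proof}
Let $\rho=\max\{\frac1{4p},\,1-p+q\}$. Then $0<\rho<1$ because $p>\frac14>q$, and $\rho\le\frac1{4p}+|q|$ because $p+\frac1{4p}\ge1$. So in both cases of \eqref{theta},
\[
\theta_{n+1}-\rho\ge\kappa:=\min\{\eta,1-\rho\}>0.
\]
We show by induction that $x_n\in C_0$ and $\la g_n,d_n\ra\le-\kappa\|g_n\|^2$. This is clear for $n=0$. Suppose that it holds for $n$ and that $g_n\neq0$.

The continuous function $\varphi(\alpha)=f(x_n+\alpha d_n)-f(x_n)-\delta\alpha\la g_n,d_n\ra$ satisfies $\varphi(0)=0$ and $\varphi'(0)<0$. It tends to $\infty$ as $\alpha\to\infty$, since $f$ is bounded below. Hence it has a minimizer $\alpha>0$ on $[0,\infty)$, and $\varphi(\alpha)<0$. Then $x_n+\alpha d_n\in C_0$, so $\varphi'(\alpha)$ exists and vanishes. As $\delta<\sigma$, this $\alpha$ satisfies \eqref{wolfe}, and Step 2 is possible.

For any stepsize chosen in Step 2 we have $x_{n+1}\in C_0$, and \eqref{z} gives $\la s_n,z_n\ra\ge\nu\|g_n\|^r\|s_n\|^2>0$. Thus Step 3 is defined, and the algebraic identity \eqref{rec} holds. Since $\la w_n,e_n\ra=1$, we may write $g_{n+1}=ae_n+u$ and $w_n=e_n+v$ with $u,v\perp e_n$. Then
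\[
ab_n=(1-p+q)a^2+\la u,av\ra-p\|av\|^2\le(1-p+q)a^2+\frac{\|u\|^2}{4p}\le\rho\|g_{n+1}\|^2.
\]
Therefore $\la g_{n+1},d_{n+1}\ra=-\theta_{n+1}\|g_{n+1}\|^2+ab_n\le-\kappa\|g_{n+1}\|^2$.
\end{proof}

\section{Conclusions}

Global convergence of MDDLSCG follows from two facts. The strong Wolfe conditions force the components of $g_{n+1}$ along $d_n$ and $d_{n+1}$ to vanish in the limit. Away from stationarity, the modified secant vector makes $g_{n+1}$ a bounded combination of the unit vectors in these two directions. One inner product shows that the two facts are incompatible, with no need for sufficient descent or for the series \eqref{series}.

\end{document}
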